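# GLOBAL CONVERGENCE OF THE RT ALGORITHM FOR DISCRETE RENEWAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Independent copies of a stationary discrete time renewal process are observed through windows of arbitrary lengths, and at least one failure is seen. The RT algorithm of Vardi (1982) is designed to maximize the likelihood over lifetime distributions on $\{1,\dots,M\}$. The log likelihood need not be concave, and for general data the existing guarantee is only that of a Kuhn-Tucker point. We prove that every Kuhn-Tucker point is a global maximum, and that from every strictly positive start the iterates converge to a global maximum. The error in log likelihood after $k$ steps is $O(k^{-2})$, and this order is attained. If a suitable small pseudo-count is added at each support point, an error $\varepsilon\le 1$ is reached in $O(N^2\varepsilon^{-1}\log^3(MN/\varepsilon))$ steps, where $N$ is the number of observations and the constant is absolute.

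**1. Introduction.** Vardi (1982) derived the likelihood of renewal data collected in windows, and proposed an EM algorithm, called RT, for finding the maximum likelihood estimate (MLE) among lifetime distributions on $\{1,\dots,M\}$. His Theorem 1 states that the algorithm converges monotonically to a Kuhn-Tucker point. He noted that this does not by itself give optimality, and he proved optimality when every window contains a failure and every observed value occurs as a complete lifetime. Soon and Woodroofe (1996) carried the method to continuous time and proved consistency; see Gill and Keiding (2010) for a review. We know of no proof that the algorithm finds the MLE for general data.

The difficulty is that the likelihood mixes unbiased with length biased observations, and so has two normalizing constants. With only one, as in Vardi (1989), Wijers (1995) and the main model of Mandel (2007), reweighting makes the problem concave. The EM algorithm then converges to a maximum (Csiszár and Tusnády, 1984), with an explicit $O(1/k)$ bound (Zhao, 2021). Without concavity, the general theory gives stationary points and local rates (Wu, 1983; Kunstner, Kumar and Schmidt, 2021).

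In Section 2 we state two theorems. The first shows that, for all data containing a failure, Kuhn-Tucker points are global maxima and the algorithm converges to one of them from every positive start. It also gives the exact worst-case order of convergence. The second gives explicit bounds, free of the starting point, when each support point carries a complete lifetime or a pseudo-count. The proofs, in Sections 3 and 4, rest on an inequality (Lemma 3.1) which takes the place of concavity. In Section 5 we derive a stopping rule and a polynomial iteration count for the version with pseudo-counts.

**2. The problem and the results.**

2.1 *The data and the likelihood.* Let $t_1<\dots<t_h$ be the distinct observed values, which are positive integers. At $t_j$ there are $x_j$ complete lifetimes, $y_j$ lifetimes cut by the left end of a window, $z_j$ cut by the right end, and $w_j$ cut by both ends. An observation of the last kind is recorded as the window length plus one, so $w_j=0$ if $t_j=1$. Put

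$$m=\sum (x_j+z_j),\qquad n=\sum (y_j+w_j),\qquad N=m+n .$$

We assume throughout that $m>0$ and $n>0$, which holds as soon as one failure is seen. The multiplicities may be any nonnegative reals, with a positive total at each of $t_1,\dots,t_h$.

The algorithm uses one more point $t_{h+1}=M>t_h$, with zero multiplicities, and we put $d=h+1$. When all $w_j$ vanish, Vardi recommends omitting this point. Our results cover that version too, with $d=h$ and $M=t_h$. We leave out the trivial case $d=1$.

For nonzero $p\in[0,\infty)^d$ and integers $s\ge1$ let

$$S_p(s)=\sum_{t_j\ge s}p_j,\qquad T_p(s)=\sum_{v\ge s}S_p(v)=\sum_j (t_j-s+1)_+\,p_j,$$

and write $\sigma_p=S_p(1)$, $\mu_p=T_p(1)$, $\nu_p=\sigma_p/\mu_p$. Define

$$F(p)=\sum_j\{x_j\log p_j+(y_j+z_j)\log S_p(t_j)+w_j\log T_p(t_j)\}, \tag{2.1}$$

$$A(p)=m\log\sigma_p+n\log\mu_p,\qquad \ell(p)=F(p)-A(p). \tag{2.2}$$

Terms with zero multiplicity are dropped. We also write $F(p)=\sum_i c_i\log L_i(p)$, where $c_i>0$, $\sum c_i=N$, and the $L_i$ are the linear forms which occur in (2.1).

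The function $\ell$ is invariant under rescaling of $p$. On the simplex $\mathcal P=\{p\ge0:\sigma_p=1\}$ it is the log likelihood; see (2.17) of Vardi (1982). Let $\ell^*$ be its maximum, $\mathcal S\subset\mathcal P$ the set of maximizers, and

$$\gamma(p)=\ell^*-\ell(p).$$

By Lemma 2.3 of that paper, the points of $\mathcal S$ maximize the likelihood over all distributions on $\{1,\dots,M\}$. By its Lemma 2.2, they are unrestricted MLEs for all large $M$ whenever an unrestricted MLE exists.

2.2 *The RT algorithm.* Where $\ell$ is finite, put

$$G_j=\frac{\partial F}{\partial p_j},\qquad H_j=\frac{\partial A}{\partial p_j}=\frac m{\sigma_p}+\frac{nt_j}{\mu_p},\qquad D_j=\frac{G_j}{H_j},\qquad r_j=p_jH_j .$$

Then $G_j>0$ and $\sum p_jG_j=\sum r_j=N$. Call $p\in\mathcal P$, with $\ell(p)$ finite, a *fixed point* if $D_j(p)=1$ whenever $p_j>0$. Call it a *Kuhn-Tucker point* if in addition $D_j(p)\le1$ for all $j$. These are Vardi's conditions (2.23) and (2.24), and every maximizer satisfies them.

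One step of the algorithm takes a positive $p\in\mathcal P$ to

$$p_j^+=\frac{p_jG_j(p)}{m+nt_j/\mu^+},\qquad\text{where }\mu^+>0\text{ solves}\quad \sum_j\frac{t_jp_jG_j(p)}{m\mu^++nt_j}=1. \tag{2.3}$$

As a function of $\mu^+$ the sum decreases from $N/n$ to $0$, so the root is unique. The equation says that $\mu_{p^+}=\mu^+$. Summing $p_j^+(m+nt_j/\mu^+)=p_jG_j(p)$ then gives $\sigma_{p^+}=1$. Hence $p^+$ is a positive point of $\mathcal P$, and

$$r_j(p^+)=p_jG_j(p)=D_j(p)\,r_j(p). \tag{2.4}$$

We write $p^{(k)}$ for the iterates, $\gamma_k=\gamma(p^{(k)})$, and $\|\cdot\|$ for the $\ell_1$ norm.

**THEOREM 1.** (i) *Every Kuhn-Tucker point belongs to $\mathcal S$. The set $\mathcal S$ is a point or a line segment, and $\mu_p$ and all the $L_i(p)$ are constant on it.*

(ii) *For every positive $p^{(0)}\in\mathcal P$, the sequence $\ell(p^{(k)})$ is nondecreasing and $p^{(k)}$ converges to a point $p^*\in\mathcal S$. The support of $p^*$ contains that of every point of $\mathcal S$.*

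(iii) *With constants depending on the data, $M$ and $p^{(0)}$,*

$$\gamma_k=O(k^{-2}),\qquad \|p^{(k)}-p^*\|=O(k^{-1}).$$

*If $D_j(p^*)<1$ whenever $p_j^*=0$, both errors tend to zero geometrically.*

**THEOREM 2.** *Let $\xi>0$, let $p^{(0)}\in\mathcal P$ be positive, and let $k\ge1$.*

(i) *If $x_j\ge\xi$ for $j=1,\dots,d$, then, with $\Lambda=\log(MN^2/\xi^2)$,*

$$\gamma_k\le N\Lambda\Big(1-\frac{\xi}{8N\Lambda}\Big)^{k-1}. \tag{2.5}$$

(ii) *For arbitrary data, let $p_\xi^{(k)}$ be the iterates obtained after adding $\xi$ to each of $x_1,\dots,x_d$, and hence $d\xi$ to $m$. Put $N_\xi=N+d\xi$ and $\Lambda_\xi=\log(MN_\xi^2/\xi^2)$. Then, for the log likelihood of the original data,*

$$\ell^*-\ell(p_\xi^{(k)})\le d\xi(1+\Lambda_\xi)+N_\xi\Lambda_\xi\Big(1-\frac{\xi}{8N_\xi\Lambda_\xi}\Big)^{k-1}. \tag{2.6}$$

REMARK. Theorem 2(i), with $\xi=1$ and $d=h$, contains the case in which Vardi proved optimality. His proof of convergence appeals to a theorem of Zangwill that concerns limit points. Since $\mathcal S$ can be a segment, we prove convergence of the whole sequence directly, and we do not use his Theorem 1.

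2.3 *Two examples.* In both, $(t_1,t_2,t_3)=(1,2,M)$ with $M\ge3$.

EXAMPLE 1. Take two windows of length one, exactly one of which contains a failure. Then $\ell(p)=\log(\mu_p-1)-2\log\mu_p$ on $\mathcal P$. This is not concave if $M\ge4$, and $\mathcal S$ is the segment $\{p\in\mathcal P:\mu_p=2\}$.

EXAMPLE 2. (The orders in Theorem 1(iii) are attained.) Take a window of length one containing a failure, and a window of length three with failures on its first and third days. Then $m=3$, $n=2$ and $\ell(p)=\log p_2-2\log\mu_p$ on $\mathcal P$. Since $\mu_p\ge1+p_2$, the only maximizer is $(0,1,0)$, and

$$\gamma(p)\ge\log\frac{(1+p_2)^2}{4p_2}\ge\log(1+p_1^2/4).$$

Here (2.3) gives $4p_1=p_1^+(3+2/\mu^+)$. As $\mu^+\ge2-p_1^+$, we have $3p_1^+\le4p_1\le p_1^+(4+p_1^+)$, so that $1/p_1^+\le1/p_1+1/3$. Thus, for every $M$ and every positive start, $p_1^{(k)}\ge c/k$ and $\gamma_k\ge c/k^2$ for some $c>0$ and all $k\ge1$.

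**3. Proof of Theorem 1.** We begin with three known facts. Write $I(a,b)=\sum a_j\log(a_j/b_j)$.

FACT 1. The log-sum inequality states that $I(a,b)\ge(\sum a_j)\log(\sum a_j/\sum b_j)$ for nonnegative $a,b$. Pinsker's inequality states that $\|a-b\|^2\le2c\,I(a,b)$ when $\sum a_j=\sum b_j=c$.

For positive $p$ and $q$ put

$$g_j(p)=p_j\{G_j(p)-H_j(p)\},\qquad K(p,q)=A(q)-A(p)-\sum r_j(p)\log(q_j/p_j).$$

The quantity $K$ is invariant under rescaling of either argument. For $p,q\in\mathcal P$, let $\tilde p_j=t_jp_j/\mu_p$. Then $r(p)=mp+n\tilde p$, and Fact 1 gives

$$K(p,q)=mI(p,q)+nI(\tilde p,\tilde q)\ge I(r(p),r(q))\ge0. \tag{3.1}$$

FACT 2 (cf. Kunstner et al., 2021). For positive $p\in\mathcal P$ and positive $q$,

$$\Delta(p):=\ell(p^+)-\ell(p)\ \ge\ K(p^+,p)\ \ge\ \sum g_j(p)\log(q_j/p_j)-K(p,q). \tag{3.2}$$

Indeed, Jensen's inequality, applied to each $L_i$, gives $F(p^+)-F(p)\ge\sum p_jG_j(p)\log(p_j^+/p_j)$. By (2.4) this is the first inequality. The two sides of the second differ by $K(p^+,q)\ge0$.

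FACT 3 (Hoffman, 1952). If $\Phi$ is linear and the set $\{q\in\mathcal P:\Phi(q)=v\}$ is nonempty, then the distance from $p\in\mathcal P$ to this set is at most $C\|\Phi(p)-v\|$, with $C$ independent of $p$.

The next lemma is the main step. The first half of its proof is a dual form of the logarithmic substitution in the Remark following Vardi's Theorem 1, extended to the sums $T_p$. That argument works only while a certain multiplier $b(s)$ stays nonnegative, and the second half treats the remaining range.

**LEMMA 3.1.** *Let $F$ be given by* (2.1) *with any nonnegative multiplicities such that $w_j=0$ if $t_j=1$. Let $p$ and $q$ have the same support, with $F(p)$ finite. Suppose that $G_j(p)=\alpha+\beta t_j$ whenever $p_j>0$, where $\alpha,\beta\ge0$. Then*

$$F(q)-F(p)\le\alpha\sigma_p\log\frac{\sigma_q}{\sigma_p}+\beta\mu_p\log\frac{\mu_q}{\mu_p}-2\beta\mu_p(\nu_p-\nu_q)^2. \tag{3.3}$$

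PROOF. Let $M'$ be the largest $t_j$ with $p_j>0$. Regard $p,q,x,w$ and $u=y+z$ as functions of $s\in\{1,\dots,M'\}$ which vanish off the $t_j$. Since $F(p)$ is finite, no observation exceeds $M'$, and $x(s)=0$ when $p(s)=0$. Put

$$P(s)=p(s)\log\frac{q(s)}{p(s)},\qquad \Sigma(s)=S_p(s)\log\frac{S_q(s)}{S_p(s)},\qquad \Theta(s)=T_p(s)\log\frac{T_q(s)}{T_p(s)},$$

with $P(s)=0$ when $p(s)=0$, and $\Sigma(M'+1)=\Theta(M'+1)=0$. We have $S_p(s)=p(s)+S_p(s+1)$ and $T_p(s)=S_p(s)+T_p(s+1)$, and likewise for $q$. The log-sum inequality therefore gives

$$\delta_1(s):=\Sigma(s)-P(s)-\Sigma(s+1)\ge0,\qquad \delta_2(s):=\Theta(s)-\Sigma(s)-\Theta(s+1)\ge0 .$$

Note that $\delta_1(s)=0$ when $p(s)=0$.

Define $a(0)=\alpha$, $b(0)=\beta$ and

$$b(s)=b(s-1)-\frac{w(s)}{T_p(s)},\qquad a(s)=a(s-1)+b(s)-\frac{u(s)}{S_p(s)}. \tag{3.4}$$

Then

$$a(s)=\alpha+\beta s-\sum_{v\le s}\Big\{\frac{u(v)}{S_p(v)}+\frac{(s-v+1)w(v)}{T_p(v)}\Big\}.$$

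The hypothesis on $G$ thus says that $a(s)p(s)=x(s)$ for every $s$. In particular $a(s)\delta_1(s)\ge0$ for every $s$. Also $F(q)-F(p)=\sum_s f(s)$, where

$$f(s)=a(s)P(s)+\frac{u(s)}{S_p(s)}\Sigma(s)+\frac{w(s)}{T_p(s)}\Theta(s).$$

Let $\Pi(s)=a(s-1)\Sigma(s)+b(s-1)\Theta(s)$. From (3.4),

$$\Pi(s)-\Pi(s+1)-f(s)=a(s)\delta_1(s)+b(s)\delta_2(s).$$

Let $J$ be the first $s\le M'$ with $b(s)<0$, and let $J=M'+1$ if there is none. Since $w(1)=0$, we have $b(1)=\beta$ and $J\ge2$. Summing over $s<J$ gives

$$\sum_{s<J}f(s)\le\Pi(1)-\Pi(J)-\beta\delta_2(1). \tag{3.5}$$

We claim that

$$\sum_{s\ge J}f(s)\le\Pi(J). \tag{3.6}$$

Both sides vanish if $J=M'+1$. Otherwise put $w'(J)=-b(J)T_p(J)>0$, and $w'(s)=w(s)$ for $s>J$. Then $b(s)=-\sum_{v=J}^s w'(v)/T_p(v)$ for $s\ge J$, so (3.4) yields

$$a(t)+\sum_{s=J}^t\Big\{\frac{u(s)}{S_p(s)}+\frac{(t-s+1)w'(s)}{T_p(s)}\Big\}=a(J-1),\qquad J\le t\le M'.$$

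Multiply by $p(t)$, or by $q(t)$, and sum over $t\ge J$. Dropping terms with zero multiplicity, we get

$$\sum_{s\ge J}\{x(s)+u(s)+w'(s)\}=a(J-1)S_p(J),$$

$$\sum_{s\ge J}\Big\{x(s)\frac{q(s)}{p(s)}+u(s)\frac{S_q(s)}{S_p(s)}+w'(s)\frac{T_q(s)}{T_p(s)}\Big\}=a(J-1)S_q(J).$$

The weights $x,u,w'$ are nonnegative and have a positive sum. By Jensen's inequality,

$$\sum_{s\ge J}\Big\{x(s)\log\frac{q(s)}{p(s)}+u(s)\log\frac{S_q(s)}{S_p(s)}+w'(s)\log\frac{T_q(s)}{T_p(s)}\Big\}\le a(J-1)\Sigma(J).$$

Since $w'(J)-w(J)=-b(J-1)T_p(J)$, the left side equals $\sum_{s\ge J}f(s)-b(J-1)\Theta(J)$. This proves (3.6).

Adding (3.5) and (3.6) gives $F(q)-F(p)\le\Pi(1)-\beta\delta_2(1)$. Finally, because $T_p(2)=\mu_p-\sigma_p$,

$$\delta_2(1)=\mu_p\,I\big((\nu_p,1-\nu_p),(\nu_q,1-\nu_q)\big)\ge2\mu_p(\nu_p-\nu_q)^2,$$

and (3.3) follows. ∎

Any positive $p$ can be made to satisfy the hypothesis of Lemma 3.1 by changing the numbers of complete lifetimes.

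**LEMMA 3.2.** *Let $p$ and $q$ be positive, and put $l_j=\log(q_j/p_j)$. Let $\lambda\ge0$ be such that $e_j:=(\lambda-1)r_j(p)-g_j(p)\ge-x_j$ for all $j$. Then*

$$\begin{aligned}\ell(q)-\ell(p)+2\lambda n(\nu_p-\nu_q)^2&\le(\lambda-1)\{A(q)-A(p)\}-\sum e_jl_j\\&=\sum g_j(p)\,l_j+(\lambda-1)K(p,q).\end{aligned} \tag{3.7}$$

PROOF. Replace $x_j$ by $x_j+e_j\ge0$ in (2.1). The new function has partial derivatives $\lambda H_j(p)$ at $p$. Apply Lemma 3.1 to it, with $\alpha=\lambda m/\sigma_p$ and $\beta=\lambda n/\mu_p$. ∎

Let $\Phi(p)=((L_i(p))_i,\mu_p)$, which is linear in $p$. On $\mathcal P$, the quantities $\ell,G,H,D$ depend on $p$ only through $\Phi(p)$, and they do so smoothly where $\ell$ is finite. Given $\bar p,p\in\mathcal P$ with finite log likelihood, put

$$\rho_i=L_i(p)/L_i(\bar p),\qquad \zeta=\mu_p/\mu_{\bar p},\qquad \phi(v)=v-1-\log v.$$

Since $\sum c_i\rho_i=\sum p_jG_j(\bar p)$ and $m+n\zeta=\sum p_jH_j(\bar p)$, we have

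$$\ell(\bar p)-\ell(p)=\Psi(p)+R(p), \tag{3.8}$$

where

$$\Psi(p)=\sum c_i\phi(\rho_i)-n\phi(\zeta),\qquad R(p)=\sum p_j\{H_j(\bar p)-G_j(\bar p)\}.$$

**LEMMA 3.3.** (a) *Fixed points with the same support have the same value of $\Phi$.*

(b) *If $\bar p$ is a Kuhn-Tucker point, then $\mathcal S=\{q\in\mathcal P:\Phi(q)=\Phi(\bar p)\}$. Moreover $R\ge0$, and there is a constant $C$ such that*

$$\|\Phi(p)-\Phi(\bar p)\|^2+\operatorname{dist}(p,\mathcal S)^2+R(p)\le C\gamma(p),\qquad p\in\mathcal P. \tag{3.9}$$

PROOF. (a) Call the two points $\bar p$ and $p$. Lemma 3.1, applied in both directions, shows that they have the same log likelihood and the same mean. In (3.8) we then have $\zeta=1$ and $R(p)=0$, so every $\rho_i=1$.

(b) Fix a positive $q\in\mathcal P$. Use (3.7) with $\lambda=\max_jD_j(p)$, and let $p\to\bar p$ through positive points of $\mathcal P$. Then $\lambda\to1$, and $K(p,q)$ stays bounded by the identity in (3.1). Also $g_j(p)l_j\to0$, because either $G_j-H_j\to0$ with $\bar p_j>0$, or $p_j\log p_j\to0$ with $\bar p_j=0$. Hence

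$$\ell(q)\le\ell(\bar p)-2n(\nu_{\bar p}-\nu_q)^2 .$$

By continuity this holds for all $q\in\mathcal P$. So $\bar p\in\mathcal S$, and $(\zeta-1)^2\le C\gamma(p)$ because all means lie in $[1,M]$.

The Kuhn-Tucker conditions give $R\ge0$, and by (3.8)

$$\sum c_i\phi(\rho_i)+R(p)=\gamma(p)+n\phi(\zeta)\le C\gamma(p).$$

The $\rho_i$ are bounded above, so $\phi(\rho_i)\ge c(\rho_i-1)^2$ for some $c>0$. This bounds the first and third terms of (3.9), and it identifies $\mathcal S$. Fact 3 bounds the second term. ∎

From now on $\bar p\in\mathcal S$, and $\Phi^*,H^*,D^*$ denote the constant values on $\mathcal S$. For $q\in\mathcal S$ and positive $p\in\mathcal P$, put $V(q,p)=I(r(q),r(p))$. By (2.4),

$$\omega(q,p):=V(q,p)-V(q,p^+)=\sum_jq_jH_j^*\log D_j(p). \tag{3.10}$$

In concave problems the corresponding divergence decreases at every step (Csiszár and Tusnády, 1984). Here we use the following local substitute, which is proved in the Appendix.

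**LEMMA 3.4.** *There are positive constants $\eta,B,C$ such that, for $q\in\mathcal S$ and positive $p\in\mathcal P$,*

$$|\omega(q,p)|\le C\gamma(p)\qquad\text{if }\operatorname{dist}(p,\mathcal S)\le\eta, \tag{3.11}$$

$$V(q,p^+)+B\gamma(p^+)\le V(q,p)+B\gamma(p)-\tfrac12\gamma(p)\qquad\text{if }\|p-q\|\le\eta. \tag{3.12}$$

PROOF OF THEOREM 1. (i) For each $j\le h$, some $L_i$ has its first nonzero coefficient in position $j$. So the kernel of $\Phi$ has dimension at most one, and (i) follows from Lemma 3.3(b).

(ii) By (3.2), $\ell(p^{(k)})$ is nondecreasing. The iterates therefore stay in a compact set on which the $L_i$ are bounded away from zero. By (3.1), (3.2) and Fact 1, the increments of $p^{(k)}$ and of $r(p^{(k)})$ tend to zero. In view of (2.4), every limit point is a fixed point.

By Lemma 3.3(a), the bounded sequence $\Phi(p^{(k)})$ has finitely many limit points. Its increments tend to zero, so it converges, and hence so does each $D_j(p^{(k)})$. As in Vardi's proof, a limit above one would force $r_j(p^{(k)})\to\infty$, by (2.4), whereas $r_j\le N$. Thus all limit points are Kuhn-Tucker points. By (i) they lie in $\mathcal S$, and $\gamma_k\to0$.

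Let $p^*$ be a limit point, and put $U_k=V(p^*,p^{(k)})+B\gamma_k$. Then $U_k\to0$ along a subsequence. Since $p_j=r_j(p)/H_j(p)$, Fact 1 and (3.9) give $\|p^{(k)}-p^*\|\le CU_k^{1/2}$. By (3.12), once $U_k$ is small enough it never increases again. Hence $U_k\to0$ and $p^{(k)}\to p^*$.

Now let $q\in\mathcal S$ with $\|q-p^*\|\le\eta/2$. By (3.12), $V(q,p^{(k)})$ stays bounded, so $p_j^*>0$ whenever $q_j>0$. Because $\mathcal S$ is convex, the same conclusion holds for every $q\in\mathcal S$.

(iii) Let $E$ be the support of $p^*$, and let $q^{(k)}$ be a point of $\mathcal S$ nearest to $p^{(k)}$. Then $q^{(k)}\to p^*$, and $q^{(k)}$ vanishes off $E$. By (3.9), both $\|p^{(k)}-q^{(k)}\|$ and $\|r(p^{(k)})-r(q^{(k)})\|$ are $O(\gamma_k^{1/2})$. From $\log v\le v-1$,

$$V(q^{(k)},p^{(k)})\le\sum_{j\in E}\frac{\{r_j(q^{(k)})-r_j(p^{(k)})\}^2}{r_j(p^{(k)})}+\sum_{j\notin E}r_j(p^{(k)}). \tag{3.13}$$

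The first sum is $O(\gamma_k)$ and the second is $O(\gamma_k^{1/2})$. For large $k$, (3.12) applies with $q=q^{(k)}$ at every step from $k$ on. Summing over these steps,

$$\Gamma_k:=\sum_{k'\ge k}\gamma_{k'}\le2V(q^{(k)},p^{(k)})+2B\gamma_k=O(\gamma_k^{1/2}).$$

Thus $\Gamma_k^2\le C(\Gamma_k-\Gamma_{k+1})$. Unless $\Gamma_k$ is eventually zero, this gives $1/\Gamma_{k+1}\ge1/\Gamma_k+1/C$ for large $k$. In either case $\Gamma_k=O(1/k)$. Since $\gamma_k$ is nonincreasing, $k\gamma_{2k}\le\Gamma_k$, and so $\gamma_k=O(k^{-2})$.

If $D_j^*<1$ off $E$, the second sum in (3.13) is $O(R(p^{(k)}))=O(\gamma_k)$. Then $\Gamma_k\le C(\Gamma_k-\Gamma_{k+1})$, and $\Gamma_k$ tends to zero geometrically.

To finish, it suffices to show that

$$\|q^{(k)}-p^*\|=O(\Gamma_k+\gamma_k^{1/2}). \tag{3.14}$$

This is trivial if $\mathcal S$ is a point. If it is a segment, apply (3.11) at its two ends. As (3.10) is linear in $q$, we get $|\omega(q,p)-\omega(p^*,p)|\le C\gamma(p)\|q-p^*\|$ for $q\in\mathcal S$ and $p$ near $\mathcal S$. Sum this over the iterates from $k$ on, and use (2.4), to obtain

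$$\Big|\sum_{j\in E}\{r_j(q)-r_j(p^*)\}\log\frac{r_j(p^{(k)})}{r_j(p^*)}\Big|\le C\Gamma_k\|q-p^*\|.$$

Take $q=q^{(k)}$. Replacing $r_j(p^{(k)})$ by $r_j(q)$ changes the sum by $O(\gamma_k^{1/2}\|q-p^*\|)$. The new sum is at least

$$N^{-1}\sum_j\{r_j(q)-r_j(p^*)\}^2\ge\frac{m^2}{dN}\|q-p^*\|^2 .$$

This proves (3.14). ∎

**4. Proof of Theorem 2.** Here (3.7) plays the part that relative strong convexity plays for convex problems (Lu, Freund and Nesterov, 2018).

(i) Let $q\in\mathcal S$ and $p=p^{(k)}$ with $k\ge1$. Write $r_j,g_j,\Delta$ for their values at $p$, and put $l_j=\log(q_j/p_j)$ and $K=K(p,q)$. The point $q$ is positive because every $x_j>0$. By (2.4) and the fixed point property of $q$, both $r_j$ and $r_j(q)$ lie in $[\xi,N]$. Now

$$l_j=\log\frac{r_j(q)}{r_j}+\log\frac{H_j(p)}{H_j(q)},$$

and $H_j(p)/H_j(q)$ lies between $1$ and $\mu_q/\mu_p$. Therefore $\max l_j-\min l_j\le\Lambda$. Each of $F(q)-F(p)$, $A(q)-A(p)$ and $\sum r_jl_j$ lies between $N\min l_j$ and $N\max l_j$, so

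$$\gamma(p)\le N\Lambda,\qquad K\le N\Lambda. \tag{4.1}$$

Also $\Lambda>2$, because $N\ge2\xi$ and $M\ge2$.

We first show that Lemma 3.2 applies with

$$\lambda=1+\frac{4\Delta}{\xi}-\frac{\xi}{2N}.$$

As $r_j\le N$ and $x_j\ge\xi$, it is enough to check that $g_j\le\xi/2+4\Delta r_j/\xi$ when $g_j>0$. The function $v\log(v/r_j)-v+r_j$ is nonnegative, vanishes with its derivative at $r_j$, and has second derivative $1/v$. Since $r_j(p^+)=r_j+g_j$, it follows from (3.1) and (3.2) that

$$\Delta\ge I(r(p^+),r(p))\ge\frac{g_j^2}{2(r_j+g_j)}.$$

If $g_j\le r_j$, then $4\Delta r_j/\xi\ge g_j^2/\xi\ge g_j-\xi/4$. If $g_j>r_j$, then $4\Delta r_j/\xi\ge4\Delta\ge g_j$. So the lemma applies, and

$$\gamma(p)\le\sum g_jl_j+\Big(\frac{4\Delta}{\xi}-\frac{\xi}{2N}\Big)K. \tag{4.2}$$

Next we bound the sum in (4.2). Let $q_j(\tau)=p_je^{\tau l_j}$ and $\psi(\tau)=K(p,q(\tau))$. Then $\psi(0)=\psi'(0)=0$ and $\psi(1)=K$. The derivative $\psi''$ is $m$ times one variance of $(l_j)$ plus $n$ times another, and $\psi'''$ is the same combination of the third central moments. Hence $|\psi'''|\le\Lambda\psi''$. As in Bach (2010), this integrates to

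$$e^{-\Lambda\tau}\psi''(0)\le\psi''(\tau)\le e^{\Lambda\tau}\psi''(0),\qquad\tau\ge0.$$

The lower bound gives

$$K\ge\psi''(0)\int_0^1(1-\tau)e^{-\Lambda\tau}d\tau\ge\psi''(0)\frac{\Lambda-1}{\Lambda^2}\ge\frac{\psi''(0)}{2\Lambda}.$$

Take $\tau=\xi/(4N\Lambda)$. Then $e^{\Lambda\tau}<2$, and the upper bound gives $\psi(\tau)\le\tau^2\psi''(0)\le2\Lambda\tau^2K$. By (3.2), with $q(\tau)$ in place of $q$,

$$\sum g_jl_j\le\frac{\Delta+\psi(\tau)}{\tau}\le\frac{4N\Lambda}{\xi}\Delta+\frac{\xi}{2N}K .$$

Substituting in (4.2) and using (4.1), we find

$$\gamma_k\le\frac{8N\Lambda}{\xi}(\gamma_k-\gamma_{k+1}),\qquad k\ge1.$$

Since $\gamma_1\le N\Lambda$, this proves (2.5).

(ii) The pseudo-counts act as a logarithmic barrier. The augmented data have log likelihood

$$\ell_\xi(p)=\ell(p)+\xi\sum_j\log(p_j/\sigma_p)\le\ell(p),$$

and (i) applies to them. So it suffices to show that $\max\ell_\xi\ge\ell^*-d\xi(1+\Lambda_\xi)$.

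Take $\bar p\in\mathcal S$, $\theta=d\xi/N$ and $q_j=\bar p_j+\theta/(dM)$. Then $F(q)\ge F(\bar p)$, $\sigma_q\le1+\theta$ and $\mu_q\le(1+\theta)\mu_{\bar p}$. Hence $\ell(q)\ge\ell^*-N\theta=\ell^*-d\xi$. Moreover $q_j/\sigma_q\ge\xi/(MN_\xi)\ge e^{-\Lambda_\xi}$. Thus $\ell_\xi(q)\ge\ell^*-d\xi(1+\Lambda_\xi)$. ∎

**5. Some practical consequences.**

5.1 *A stopping rule.* A small step does not show that the maximum is near, since the iterates may be passing a fixed point which is not optimal. The following bound uses only quantities which each step computes anyway. It is a counterpart of the bound of Cover (1984) for the concave case.

**COROLLARY 1.** *Let $p\in\mathcal P$ be positive, and let $\delta=\max_jD_j(p)-1$. Then $\delta\ge0$ and*

$$\ell^*-\ell(p)\le N\delta\{1+\log(1+M/\delta)\},$$

*where the right side is read as zero if $\delta=0$.*

PROOF. We have $\delta\ge0$ because $\sum r_jD_j=\sum r_j$, and the case $\delta=0$ is Theorem 1(i). Otherwise take $\bar p\in\mathcal S$, and put $\kappa=\max(1,\mu_p/\mu_{\bar p})$ and $q=\kappa\bar p+\delta p$. The ratios $\sigma_{\kappa\bar p}/\sigma_p$ and $\mu_{\kappa\bar p}/\mu_p$ lie in $[1,M]$. Hence

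$$\ell(q)\ge\ell^*-N\log(1+\delta),\qquad A(q)-A(p)\le N\log(M+\delta).$$

Now use the first line of (3.7) with $\lambda=1+\delta$. There $e_j\ge0$, $\sum e_j=N\delta$ and $l_j\ge\log\delta$, so $\ell(q)-\ell(p)\le N\delta\log(1+M/\delta)$. ∎

5.2 *On the choice of $\xi$.* Vardi advises taking $M$ very large when some window contains no failure. This affects the following bound only through a logarithm.

**COROLLARY 2.** *Suppose that the multiplicities are integers and $0<\varepsilon\le1$. Put $\xi=\varepsilon/\{30d\log(MN/\varepsilon)\}$. There is an absolute constant $C$ such that, for every positive start,*

$$\ell^*-\ell(p_\xi^{(k)})\le\varepsilon\qquad\text{whenever}\qquad k\ge C\,dN\varepsilon^{-1}\log^3(MN/\varepsilon).$$

PROOF. Write $\mathcal L=\log(MN/\varepsilon)\ge\log4$. Since $d\le M$ and $N_\xi\le2N$,

$$1+\Lambda_\xi\le1+3\mathcal L+2\log\mathcal L+\log3600\le15\mathcal L .$$

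So the first term of (2.6) is at most $\varepsilon/2$. The second is at most $\varepsilon/2$ once $k-1\ge(8N_\xi\Lambda_\xi/\xi)\log(2N_\xi\Lambda_\xi/\varepsilon)$, and this quantity is $O(dN\varepsilon^{-1}\mathcal L^3)$. ∎

Here $d\le N+1$. With cumulative sums, a step takes $O(d)$ operations besides the solution of the scalar equation in (2.3).

5.3 *Other sampling designs.* We used no relation between the four kinds of multiplicities except $m,n>0$. The results therefore hold for the pooled designs in Section 4.1 of Vardi (1982) whenever both totals are positive.

**Final remark.** All the results are for discrete time, and they assume that the scalar equation in (2.3) is solved exactly. For the unmodified algorithm with some $x_j=0$, Theorem 1 and Corollary 1 apply, but we have not proved an explicit bound on the number of iterations.

## APPENDIX: PROOF OF LEMMA 3.4

Let $p$ be near $\mathcal S$, and write $\gamma,\Delta,G_j,H_j,D_j$ for their values at $p$. All $O$ terms are uniform in such $p$ and in $q\in\mathcal S$. By (3.9), each of $\rho_i-1$, $\zeta-1$, $H_j-H_j^*$ and $D_j-D_j^*$ is $O(\gamma^{1/2})$. If $q_j>0$, then $D_j^*=1$, and so

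$$H_j^*\log D_j=G_j-H_j+O(\gamma^{1/2}|D_j-1|). \tag{A.1}$$

Since $\Phi(q)=\Phi^*$ and $\phi(1/v)=\phi(v)+O(|v-1|^3)$ near $v=1$,

$$\begin{aligned}\sum q_j(G_j-H_j)&=\sum c_i(\rho_i^{-1}-1)-n(\zeta^{-1}-1)\\&=\gamma+\sum c_i\phi(\rho_i^{-1})-n\phi(\zeta^{-1})\\&=\gamma+\Psi(p)+O(\gamma^{3/2}).\end{aligned} \tag{A.2}$$

As $\Psi(p)=O(\gamma)$, (3.11) follows from (3.10), (A.1) and (A.2).

For (3.12) we need a lower bound on $\Psi(p)$. Form $p'\in\mathcal P$ by deleting from $p$ the coordinates with $D_j^*<1$ and renormalizing. The deleted mass is $O(R(p))$, which is $O(\gamma)$ by (3.9). Since $R(p')=0$, (3.8) gives $\Psi(p')=\gamma(p')\ge0$. The function $\Psi$ is a smooth function of $\Phi$ whose gradient vanishes at $\Phi^*$. Hence $\Psi(p)-\Psi(p')=O(\gamma^{3/2})$, and

$$\Psi(p)\ge-C\gamma^{3/2}. \tag{A.3}$$

Next, $H_j\ge m$, so (2.4), (3.1), (3.2) and Fact 1 give

$$\sum p_j|D_j-1|\le m^{-1}\|r(p^+)-r(p)\|\le m^{-1}(2N\Delta)^{1/2}.$$

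Since $D_j-1=O(\gamma^{1/2})$ on the support of $q$, it follows that

$$\sum q_j|D_j-1|\le C\Delta^{1/2}+C\|p-q\|\gamma^{1/2}. \tag{A.4}$$

Combining (A.1) through (A.4),

$$\omega(q,p)\ge\gamma-C\gamma(\gamma^{1/2}+\|p-q\|)-C(\gamma\Delta)^{1/2}.$$

Choose $\eta$ so small that $C(\gamma^{1/2}+\|p-q\|)\le1/4$ whenever $\|p-q\|\le\eta$. Since $C(\gamma\Delta)^{1/2}\le\gamma/4+C^2\Delta$, we obtain $\omega(q,p)\ge\gamma/2-C^2\Delta$. As $\Delta=\gamma(p)-\gamma(p^+)$, this is (3.12) with $B=C^2$. ∎
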